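# An Augmenting-Path Algorithm for the Deterministic Lot-Sizing Problem in General Multi-stage Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huh (2002) showed that the continuous relaxation of the reorder interval problem, on an acyclic network with $N$ stages and $M$ arcs, can be solved in $O(NM\log(N^2/M))$ time. His proof relies on the theory of parametric maximum flows. We give a self-contained proof of the same bound, using a different algorithm that consists of $O(N\log N)$ graph searches. It needs no maximum flow subroutine, no parametric flow theorem and no dynamic trees.

## 1 Introduction

The stages of a production-distribution system are the nodes of a directed acyclic graph $G=(V,A)$ with $N$ nodes and $M$ arcs. Stage $n$ has a setup cost $K_n>0$, a holding cost coefficient $g_n>0$, and a reorder interval $T_n$ that is to be chosen. Power-of-two policies for such systems are obtained by rounding the solution of

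$$
\begin{aligned}
(RP)\quad \min_{T>0}\quad & \sum_{n\in V} \left(K_n/T_n+g_nT_n\right)\\
\text{s. t.}\quad & T_u\ge T_v \quad \forall\ (u,v)\in A.
\end{aligned}
$$

Maxwell and Muckstadt (1985) and Roundy (1986) solve (RP) by divide-and-conquer, with $O(N)$ minimum cut computations. Huh (2002, Theorem 3.3) reduces the total time to $O(NM\log(N^2/M))$ by invoking the on-line parametric cut theorem of Gusfield and Martel (1992) and Gusfield and Tardos (1994). Hochbaum and Queyranne (2003) obtain the same bound for the quadratic closure problem, to which (RP) reduces.

Both arguments build on the method of Gallo et al. (1989), and most of the work lies there. That method needs the push-relabel algorithm with dynamic trees of limited size (Goldberg and Tarjan (1988)), an extension of its analysis to changing capacities, and two concurrent flow computations in opposite directions. Beines et al. (2024) avoid the concurrent computations, but their bound is $O(N^2M)$.

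In this paper, we solve (RP) deterministically in $O(NM\log(N^2/M))$ time without any of these tools. We send flow along paths in units of $\Delta$, halve $\Delta$ when no path helps, and contract arcs that carry many units. Section 2 shows that $O(N\log N)$ paths suffice, and Section 3 shows how to find them. The only outside facts used are the Karush–Kuhn–Tucker conditions, flow decomposition (see Ahuja et al. (1993)), linear-time computation of strong components (Tarjan (1972)), and balanced search trees. Our result concerns (RP); we do not treat the extension to other convex objectives that Huh mentions in his introduction.

The design follows the minimum cost flow algorithm of Orlin (1993), which scales, contracts, and charges $O(\log N)$ augmentations to each node. Minoux (1984) applied scaling to quadratic costs. Végh (2016) made that approach strongly polynomial, with time $O(M^4\log M)$ for general separable quadratic flow problems, and our reset step is a simple case of his trial-and-error step. Lemma 2.2 is an instance of a known property of steepest descent for M-convex functions (see Shioura (2018)). Lemma 3.1 is the graph compression of Nechiporuk (1969) and Feder and Motwani (1995). We prove both directly. What we add is the combination of these ideas and Lemma 2.1(a), a proximity bound in the tradition of Hochbaum and Shanthikumar (1990). It allows Orlin's charging argument to be used although the supplies and demands are unknown.

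We assume without loss of generality that $G$ has no isolated nodes or repeated arcs, so that $N/2\le M\le N^2/2$. Logarithms are to base 2. As in the works above, arithmetic operations and comparisons take unit time. Square roots are needed only to write the output.

## 2 Scaling Algorithm

In this section, we describe the algorithm and count its steps. Because it contracts arcs, we allow cycles and parallel arcs. Here $V$ and $A$ refer to the current graph, while $N$ and $M$ keep their original values.

A *flow* is any vector $f\ge 0$ indexed by $A$. Its *net inflow* $z_n$ at node $n$ is the flow entering $n$ minus the flow leaving $n$. Its *residual graph* contains every arc of $A$, together with the reverse of every arc that carries positive flow. Every node is considered reachable from itself, and $\|\cdot\|$ is the $\ell_1$ norm.

The objective of (RP) is strictly convex and tends to infinity as any $T_n$ tends to $0$ or $\infty$. Hence there is a unique optimal solution $T^*$. For the analysis, put

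$$x_n=1/(T_n^*)^2,\qquad b_n=K_nx_n-g_n .$$

Every arc $(u,v)$ satisfies $x_u\le x_v$, and we call it *tight* if $x_u=x_v$. The Karush–Kuhn–Tucker conditions state that the multipliers of the constraints form a flow $f^*$ that has net inflow $b$ and is positive only on tight arcs.

To *contract* a tight arc $(u,v)$, merge its ends into a new node with coefficients $K_u+K_v$ and $g_u+g_v$, delete loops, and keep the flow on all other arcs. This amounts to imposing $T_u=T_v$, which $T^*$ already satisfies, so the optimal solution is unchanged. The new node has the values $b_u+b_v$ and $z_u+z_v$. Thus contraction does not increase $\|z-b\|$.

For $\Delta>0$, a *$\Delta$-flow* is a flow whose entries are integer multiples of $\Delta$. Given such a flow, define

$$p_n=\frac{g_n+z_n-\Delta/2}{K_n},\qquad q_n=\frac{g_n+z_n+\Delta/2}{K_n}.$$

A pair $(u,v)$ is *violated* if $p_u>q_v$ and $v$ is reachable from $u$ in the residual graph. The $\Delta$-flow is *stable* if no pair is violated.

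**Lemma 2.1.** *(a) Every stable $\Delta$-flow satisfies*

$$\|z-b\|\le 2\sum_{n\in V}\min\{|b_n|,\Delta/2\}\le N\Delta .$$

*(b) In any flow, an arc that carries more than $\|z-b\|$ is tight.*

*Proof.* (a) Let $e=z-b$. Decompose $f^*-f$ into weighted cycles and paths that use an arc forward only where $f^*>f$, and backward only where $f^*<f$. Each path leads from a node $u$ with $e_u>0$ to a node $v$ with $e_v<0$, and the paths with an end at $n$ have total weight $|e_n|$.

Such a path lies in the residual graph of $f$. Its forward arcs are tight, so $x$ never increases along it, and $x_u\ge x_v$. If both $e_u>\Delta/2$ and $e_v<-\Delta/2$, then

$$p_u=x_u+\frac{e_u-\Delta/2}{K_u}>x_v+\frac{e_v+\Delta/2}{K_v}=q_v,$$

contrary to stability. So every path has an end $n$ with $|e_n|\le\Delta/2$. At such a node, $z_n$ is a multiple of $\Delta$ nearest to $b_n$. Since $0$ is also a multiple of $\Delta$, we get $|e_n|\le\min\{|b_n|,\Delta/2\}$. The total weight of the paths, which equals $\|e\|/2$, is therefore at most $\sum_n\min\{|b_n|,\Delta/2\}$.

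(b) Suppose the arc $(u,v)$ is not tight, and let $H=\{n:x_n\ge x_v\}$. No arc leaves $H$. The arcs entering $H$ include $(u,v)$, and $f^*$ vanishes on all of them. Hence $\sum_{n\in H}b_n=0$, and the flow on $(u,v)$ is at most $\sum_{n\in H}z_n=\sum_{n\in H}(z_n-b_n)\le\|z-b\|$. □

An *augmentation* selects a violated pair $(u,v)$ maximizing $p_u-q_v$, and sends $\Delta$ units along any simple residual path from $u$ to $v$. That is, it adds $\Delta$ on the arcs used forward and subtracts $\Delta$ on those used backward. The result is again a $\Delta$-flow. We say that $u$ *sends* and $v$ *receives*.

**Lemma 2.2.** *Starting from any $\Delta$-flow, repeated augmentation reaches a stable $\Delta$-flow. If $z$ and $z'$ are the initial and final net inflows, the number of augmentations is $\|z'-z\|/(2\Delta)$.*

*Proof.* An augmentation lowers $\sum_n(g_n+z_n)^2/K_n$ by $2\Delta(p_u-q_v)>0$. Only finitely many vectors in $\Delta\mathbb Z^V$ give a value below the initial one, so the process ends. It remains to show that no node both sends and receives.

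Let $\mu(w)$ be the least value of $q$ among the nodes reachable from $w$ in the residual graph. Consider an augmentation along a path $P$ from $u$ to $v$. By the choice of the pair, $\mu(u)=q_v<p_u$. The augmentation raises $q_v$, lowers $q_u$ to the old value of $p_u$, and creates residual arcs only between nodes of $P$.

We claim that no $\mu(w)$ decreases. If $w$ could not reach $P$, then $\mu(w)$ is unchanged. Otherwise $w$ could reach $v$, so $\mu(w)\le q_v=\mu(u)<p_u$ beforehand. Afterwards, $w$ reaches only nodes that $w$ or $u$ reached before, and their new values of $q$ are all at least the old $\mu(w)$. This proves the claim.

The new $p_v$ equals the old $q_v$, and beforehand $q_v=\mu(u)\le\mu(v)$. So $p_v\le\mu(v)$ holds each time $v$ has just received. This inequality prevents $v$ from sending, and by the claim it is preserved by augmentations between other nodes. Hence no node sends after receiving.

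Reversing all arcs and replacing $(p,q)$ by $(-q,-p)$ preserves the selection rule and exchanges senders with receivers. The same argument therefore shows that no node receives after sending. □

Next we determine the scale at which to begin. For the zero flow, $p_u>q_v$ is equivalent to $\Delta<\delta_{uv}$, where

$$\delta_{uv}=\frac{2(g_uK_v-g_vK_u)}{K_u+K_v}.$$

Let $\delta$ be the maximum of $\delta_{uv}$ over all pairs with $v$ reachable from $u$ in $(V,A)$. Then $\delta\ge0$, and the zero flow is stable exactly when $\Delta\ge\delta$. For such pairs $x_u\le x_v$, so substituting $g_n=K_nx_n-b_n$ gives $g_uK_v-g_vK_u\le b_vK_u-b_uK_v$. Consequently,

$$\delta\le 2\max_{n\in V}|b_n|. \tag{2.1}$$

Call an arc *heavy* if it carries more than $N\Delta$. The *scaling algorithm* starts with $\Delta=\infty$ and proceeds as follows.

1. Compute $\delta$. If $\delta=0$, assign the interval $\sqrt{K_n/g_n}$ to every stage contained in node $n$, for each $n\in V$, and stop. Otherwise, if $\delta<\Delta$, *reset* by putting $f=0$ and $\Delta=\delta$.
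2. While no arc is heavy, perform a *phase*: halve $\Delta$, and then augment until $f$ is stable.
3. Contract one heavy arc and return to Step 1.

**Lemma 2.3.** *The scaling algorithm solves (RP) with $O(N\log N)$ phases and $O(N\log N)$ augmentations in total.*

*Proof.* By Lemma 2.1(a), after every reset and every phase $f$ is a $\Delta$-flow with

$$\|z-b\|\le N\Delta. \tag{2.2}$$

While (2.2) holds, heavy arcs are tight by Lemma 2.1(b). So Step 3 preserves both the optimal solution and (2.2). When $\delta=0$, every arc $(u,v)$ has $K_u/g_u\ge K_v/g_v$. The output is then feasible, and it minimizes each term of the contracted objective, so it is optimal.

Let $V_i$ be the node set during the $i$-th phase of the whole run, and let $\Delta_i$ be the value of $\Delta$ after the halving in that phase. Put $W_0=0$ and

$$W_i=\sum_{n\in V_i}\min\{|b_n|/\Delta_i,\,1\}.$$

We first show that $\sum_iW_i=O(N\log N)$. Just before phase $i$, we have $\Delta=2\Delta_i$, no arc is heavy, and (2.2) holds. Thus every $n\in V_i$ satisfies

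$$|b_n|\le|z_n|+\|z-b\|\le 2N(M+1)\Delta_i .$$

During the lifetime of a node, $b_n$ is constant. So the ratio $|b_n|/\Delta_i$ at least doubles from one phase to the next, and never exceeds $2N(M+1)$. The ratios below $1$ sum to at most $2$, and there are $O(\log N)$ others. Each node therefore contributes $O(\log N)$ to $\sum_iW_i$, and fewer than $2N$ nodes ever exist.

Step 1 leaves $\Delta\le\delta$, so (2.1) gives $\Delta_i\le\delta/2\le\max_{n\in V_i}|b_n|$. Hence $W_i\ge1$, and there are $O(N\log N)$ phases.

Finally, we apply Lemma 2.1(a) at both ends of phase $i$. At the end, $\|z-b\|\le2\Delta_iW_i$. If a reset immediately preceded the phase, the starting flow is stable at scale $2\Delta_i$, and the same bound holds at the start. Otherwise only contractions have changed the flow since phase $i-1$, and at the start $\|z-b\|\le2\Delta_{i-1}W_{i-1}=4\Delta_iW_{i-1}$. By Lemma 2.2 and the triangle inequality, phase $i$ has at most $2W_i+2W_{i-1}$ augmentations. These bounds sum to $O(N\log N)$. □

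## 3 Searching the Residual Graph

A *search* either reports that a given $\Delta$-flow is stable or returns the pair and path for an augmentation. It takes time linear in the size of the residual graph. Compute the strong components, and obtain the numbers $\mu(w)$ from the proof of Lemma 2.2 by propagating minima in reverse topological order. Then choose $u$ maximizing $p_u-\mu(u)$. If this maximum is not positive, the flow is stable. Otherwise, find a simple path from $u$ to a node $v$ with $q_v=\mu(u)$.

Searches also compute $\delta$. Keep a balanced search tree of all positive numbers $\delta_{uv}$ for pairs of nodes that have existed at the same time. There are $O(N^2)$ insertions initially and $O(N)$ after each contraction, which take $O(N^2\log N)$ time in all. In Step 1, a scan of the arcs detects whether $\delta=0$, since this is equivalent to $K_u/g_u\ge K_v/g_v$ on every arc. If $\delta>0$, it is the least stored number at which the zero flow is stable, and a descent of the tree finds it with $O(\log N)$ searches.

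Step 1 is executed at most $N$ times. By Lemma 2.3, the algorithm therefore makes $O(N\log N)$ searches and runs in $O(NM\log N)$ time. This is already the desired bound when $M\le N^{2-\varepsilon}$ for a fixed $\varepsilon>0$. To cover dense graphs, we reduce the cost of a search to $O(L)$, where

$$L=\frac{M\log(N^2/M)}{\log N}.$$

Note that $N=O(L)$. Indeed, $L\ge M/2\ge N/4$ if $M\le N^{3/2}$, and $L\ge N^{3/2}/\log N$ otherwise.

**Lemma 3.1.** *In $O(N^2\log N)$ time, one can construct a directed graph $\hat G$ of size $O(L)$ with the following property. Its nodes are those of the input graph $G$ and some pairwise nonadjacent nodes called hubs. For nodes $u,v$ of $G$, the pair $(u,v)$ is an arc of $G$ if and only if $\hat G$ contains either this arc or a path $u\to h\to v$ through a hub.*

*Proof.* Let $r=\lceil N^2/M\rceil$, and let $k$ be the largest integer with $(3r)^k\le\sqrt N$. We have $\log(3r)=O(\log(N^2/M))$. If $k\le1$, then $\log N<4\log(3r)$, so $M=O(L)$ and we take $\hat G=G$.

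Suppose $k\ge2$. Then $k\ge\log N/(4\log(3r))$, so $M/k=O(L)$. Also $M\ge N^2/r\ge N^{7/4}$, so $N^{3/2}=O(L)$.

Divide the nodes into $\lceil N/(kr)\rceil$ blocks of size at most $kr$. For each node $u$ and each block, divide the immediate successors of $u$ in that block into groups of size $k$ and at most one smaller nonempty group. Create one hub for each *distinct* set that occurs as a group, with arcs to its members. Join each $u$ to the hubs of its groups.

At most $M/k+N\lceil N/(kr)\rceil\le2M/k+N$ arcs enter hubs. The number of subsets of a block with at most $k$ elements is at most

$$\sum_{j\le k}\binom{kr}{j}\le r^k(1+1/r)^{kr}\le(3r)^k\le\sqrt N .$$

So each node belongs to at most $\sqrt N$ distinct groups, and at most $N^{3/2}$ arcs leave hubs. Thus $\hat G$ has size $O(L)$. Equal groups are identified by sorting, in $O((M+Nk)\log N)=O(N^2\log N)$ time. □

**Theorem 3.2.** *For every directed acyclic graph $G$ and all positive $K_n$ and $g_n$, the scaling algorithm can be implemented to solve (RP) in $O(NM\log(N^2/M))$ time.*

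*Proof.* We store only the arcs with positive flow. We choose the augmenting paths so that these arcs, with directions ignored, always form a forest on the current nodes. Resets preserve this property, and so does the contraction of a heavy arc, which belongs to the forest.

Forest arcs are residual in both directions, so a path $P$ returned by a search can be rerouted as follows. From its first node, move within that node's tree to the last node of $P$ in the same tree. Take the next arc of $P$, and repeat until the end of $P$ is reached. This takes $O(N)$ time. The new path is simple and never returns to a tree that it has left, so augmenting along it creates no cycle.

To perform a search, take $\hat G$, identify the stages that have been merged, and add the reverses of the fewer than $N$ forest arcs. Give the hubs $p=-\infty$ and $q=+\infty$. By Lemma 3.1, reachability between current nodes is the same in this graph as in the residual graph. Each arc remembers its original ends, so a simple path between current nodes translates into a simple residual path. Hence a search takes $O(L)$ time.

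The $O(N\log N)$ searches take $O(LN\log N)=O(NM\log(N^2/M))$ time. Each phase and each augmentation needs $O(N)$ further time, for a total of $O(N^2\log N)$. The same bound covers the search tree and the construction of $\hat G$, and it is $O(LN\log N)$ because $N=O(L)$. The contractions and the arc scans in Step 1 take $O(NM)$ time. Correctness was shown in Lemma 2.3. □

**Remark.** The cuts requested by Huh's divide-and-conquer algorithm can be read from the output. That algorithm asks, at $O(N)$ values of $t>0$, for a set $S$ of stages with no entering arc that minimizes

$$\sum_{n\in S}\left(g_n-K_n/t^2\right)=\sum_{n\in S}K_n\left(x_n-1/t^2\right)+\left(\text{flow of } f^* \text{ leaving } S\right).$$

The set $S=\{n:T_n^*>t\}$ has no entering arc, minimizes the first term on the right, and makes the nonnegative second term zero. Each request can thus be answered in $O(N)$ time, in any order. With its cuts supplied in this way, his recursion also runs within the bound of Theorem 3.2.
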